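# An Exact Criterion for When Spectral-Temporal Graph Neural Networks Can Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-temporal graph neural networks compress a window of a multivariate time series with graph filters and truncated Fourier transforms, and then predict from the result. Existing theory shows that such filters can fit a given window. It does not say whether the retained features determine the future. We settle this question for generic nonlinear network dynamics with hidden states, on every dynamic graph and for every linear encoder. A single cut problem, solvable in polynomial time, decides whether a target is determined uniquely, up to countably many candidates, or not at all.

The criterion yields an isoperimetric law for the number of Fourier modes. Consider an infinite vertex-transitive graph with isoperimetric constant $\iota$, with $d$ state variables and $m$ readings per node. Exact local forecasting from a window of length $T$ requires $(d/m)\iota T+O(d/m)$ modes, and this many suffice. If $m\le d\iota$, no finite window and receptive field suffice. Two linear blocks with node-specific filters and a node-wise readout attain the positive results, whereas linear blocks with shared filters fail already on the square grid.

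## 1 Introduction

Graph neural networks are widely used to forecast traffic, energy and weather data. Jin et al. [1] describe a large family of these models as spectral-temporal GNNs (SPTGNNs), which alternate polynomial graph filters with temporal filters acting on a few Fourier modes. They argue that linear blocks are expressive enough, that each node should have its own temporal filter, and that a small random set of modes suffices.

Their universality theorem, like its static predecessor [2], chooses the filters after both the input and the desired output have been fixed. A forecaster must use one map for all windows. Moreover, sensors reveal only part of each node's state, and any bounded receptive field is driven by nodes outside it. If two histories give the same features and different futures, no readout can be correct on both. This leaves four questions.

> **Q1.** Which linear features of a window determine a given future value?
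>
> **Q2.** How many Fourier modes must be kept?
>
> **Q3.** On which graphs does every local model fail?
>
> **Q4.** Can linear SPTGNN blocks attain these limits?

We answer them for generic nonlinear dynamics.

- **An exact criterion (Q1).** Give each space-time region a *surplus*: the number of independent features supported inside it, minus the number of state variables entering it. A target is determined if and only if the smallest region of maximum surplus separates it from the initial data (Theorem 1). The graph may change over time, and the encoder is arbitrary.
- **An isoperimetric law (Q2, Q3).** On vertex-transitive graphs, the fraction of Fourier modes that must be kept tends to $d\iota/m$, whichever modes are chosen (Theorem 2). On strong finite expanders, forecasting one node takes $\Omega(N)$ features.
- **A matching architecture (Q4).** Node-specific filters let two linear blocks collect the required features. Shared linear filters cannot do so on the grid, at any depth or width (Proposition 3).

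Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theory, Section 5 gives the architecture, and Section 6 works through examples. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Spectral-Temporal Models

StemGNN [3] combines graph and temporal Fourier transforms, and FEDformer [4] selects temporal modes at random. The analyses in [1], [4] bound the error of approximating a window whose transform is incoherent and close to low rank. They do not model the process that generates the next observation.

### 2.2 Delay Embeddings

The theorems of Takens [5] and of Sauer, Yorke and Casdagli [6] reconstruct a system from a number of delays exceeding twice its dimension. Barański, Gutman and Śpiewak [7], [8] remove the factor two for almost every state. These results, and the lattice version in [9], count the dimension of the whole system.

Parlitz and Merkwirth [10] proposed predicting from local space-time patches, and Shalizi [11] studied optimal prediction from past light cones. Recent work examines the exchange between spatial context and memory [12], [13]. We know of no earlier necessary and sufficient condition that covers arbitrary graphs and encoders.

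### 2.3 Structural Observability

Generic ranks of structured systems are governed by matchings and cuts [14]–[16]. This theory has been applied to the observation of selected nodes [17] and to structured nonlinear equations [18]. For a nonlinear system, a rank condition excludes nearby alternative states. Exact forecasting also requires excluding distant ones.

## 3 Preliminary

**Network dynamics.** Each node $u$ exists during an interval of time steps. A *point* is a pair $p=(u,t)$, and the first point of a node is a *source*. Every other point $q=(u,t)$ has a set $\mathrm{pa}(q)$ of *parents*: the point $(u,t-1)$ and the points $(w,t-1)$ for the neighbors $w$ of $u$ in the snapshot $G_{t-1}$. Paths run from parents to children.

We work on a finite set $\mathcal P$ of points that is closed under taking parents. For an infinite, locally finite graph, $\mathcal P$ is any such set containing the points under discussion.

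A point $p=(u,t)$ carries a hidden state $x_p\in\mathbb R^{d_u}$ and a reading $y_p\in\mathbb R^m$. The states at the sources are free, and we call them the *initial data*. Everything else is given by

$$x_{(u,t)}=F_{u,\mathcal N}\big(x_{\mathrm{pa}(u,t)}\big),\qquad y_{(u,t)}=h_u\big(x_{(u,t)}\big),\tag{1}$$

where $\mathcal N$ is the neighborhood of $u$ in $G_{t-1}$. A node keeps its sensor $h_u$, and it reuses its rule whenever its neighborhood is the same. An unread node that exists for one step acts as an external shock, so the model includes process noise.

**Linear encoders.** An encoder is a real matrix $W$ with one column $w_p$ for each $p\in\mathcal P$. Its features are

$$Z=\sum_{p\in\mathcal P}\gamma_p\,w_p\otimes y_p .\tag{2}$$

A point is *unread* if $w_p=0$. Graph filters, Fourier modes, receptive fields and missing data are all choices of $W$.

The numbers $\gamma_{(u,t)}=\gamma_t$ form a *taper*, which may be arbitrarily close to $1$. It prevents an encoder that adds two segments of a series from confusing their order. It has no effect on the information in $Z$ when each feature involves a single time step.

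**Definition 1 (Generic system).** Start from arbitrary real-analytic rules and sensors, and fix $\varepsilon>0$. To each of them add an independent series $\varepsilon\sum_\alpha g_\alpha z^\alpha/\alpha!$, where the $g_\alpha$ are independent standard Gaussian vectors. Draw the $\gamma_t$ independently from any density. "Almost surely" refers to these choices.

**Definition 2 (Exact decoder).** An exact decoder for $x_o$ is a Borel map $f$ with $x_o=f(Z)$ for Lebesgue-almost all initial data. An exact decoder for $y_o$ is defined in the same way.

The decoder may depend on the system. If none exists, no neural readout of $Z$ is exact.

## 4 A Theoretical Framework for Exact Forecasting

### 4.1 General Formulation

For a region $R\subseteq\mathcal P$, let $d(R)$ be the total dimension of its states. Its *interior* $R^\circ$ consists of the non-source points of $R$ whose parents all lie in $R$. The remaining points form its *entrance* $\partial R=R\setminus R^\circ$. The states on $\partial R$ determine all states in $R$.

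Let $L(R)$ be the space of vectors in the row space of $W$ that are supported in $R$, and put $\nu(R)=\dim L(R)$.

**Definition 3 (Surplus).** The surplus of $R$ is

$$s(R)=m\,\nu(R)-d(\partial R)=m\,\nu(R)+d(R^\circ)-d(R).\tag{3}$$

Both $R\mapsto R^\circ$ and $R\mapsto L(R)$ are monotone and preserve intersections. Hence $s$ is supermodular:

$$s(R\cup R')+s(R\cap R')\ge s(R)+s(R').\tag{4}$$

There is therefore a smallest maximizer $R_-$ of $s$ and a largest maximizer $R_+$. Let $\bar R$ be the set of points $o$ such that every path from a source to $o$ meets $R_-$. We have $\bar R\supseteq R_-$ and $\partial\bar R\subseteq\partial R_-$. So $\bar R$ is also a maximizer, and

$$R_-\subseteq\bar R\subseteq R_+ .$$

Submodular minimization [20] finds all three sets with polynomially many rank computations on submatrices of $W$.

### 4.2 Forecasting Power of Linear Encoders

**Theorem 1.** *Fix any dynamic graph, any encoder $W$ and any point $o\in\mathcal P$. For a generic system the following hold.*

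1. *If $o\in\bar R$, then almost surely $x_o$ has an exact decoder. Moreover, for each fixed choice of initial data, almost surely every trajectory with the same features has the same state at $o$.*
2. *If $o\in R_+\setminus\bar R$, then with positive probability $x_o$ has no exact decoder. Almost surely, there are Borel maps $f_1,f_2,\dots$ such that $x_o\in\{f_1(Z),f_2(Z),\dots\}$ for almost all initial data.*
3. *If $o\notin R_+$, then almost surely every Borel map $f$ satisfies $f(Z)\ne x_o$ for almost all initial data.*

*If $o$ is unread, all three statements also hold with $y_o$ in place of $x_o$.*

Thus **exact forecasting is almost surely possible if and only if $o\in\bar R$**. The target may lie any number of steps ahead, or it may be a missing value inside the window.

**Measurement noise.** In case 1, the Łojasiewicz inequality [21, Theorem 6.4] turns uniqueness into a bound $\|x'_o-x_o\|\le C\|Z'-Z\|^\beta$ for all trajectories $x'$ whose initial data lie in a given ball. The constants $C,\beta>0$ depend on the system, the true trajectory and the ball.

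### 4.3 Design of Spectral Filters

From here to Section 6, the snapshots are undirected, all nodes exist from time $0$, and $d_u=d\ge m$. The window is $t=0,\dots,T-1$, and the target is $y_{(v,T)}$. Features *forecast $v$* if this target almost surely has an exact decoder.

Choose any $S$ frequencies in $\mathbb Z/T\mathbb Z$, closed under negation. Let $\Phi\in\mathbb R^{S\times T}$ have the corresponding orthonormal real Fourier vectors as its rows. The *modes of $B$* are the $mS|B|$ features obtained by applying $\Phi$ to the tapered series of each node in a finite set $B$. We write $B_K(v)$ for the ball of radius $K$.

For a node set $A$, let $b(A)$ be the set of its nodes that have a neighbor outside $A$. Put

$$\iota(G)=\inf\{\,|b(A)|/|A| : A\text{ finite and nonempty}\,\}.$$

The graph is *amenable* if $\iota(G)=0$.

**Theorem 2.** *Let $G$ be a static, infinite, connected, locally finite, vertex-transitive graph, and let $\iota=\iota(G)$. For every $T$ and every choice of $S$ frequencies:*

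1. *If $mS>d+d(T-1)\iota$, then the modes of $B_K(v)$ forecast $v$ for some finite $K$.*
2. *If $mS\le d\max\{1,T\iota\}$, then there is no finite set $B$ whose modes forecast $v$.*

The two bounds on $S$ differ by at most $d/m$. They give three regimes.

| Graph | Modes needed for exact local forecasting |
|---|---|
| $\iota=0$ | exactly $\lfloor d/m\rfloor+1$, however long the window |
| $0<\iota<m/d$ | $(d/m)\,\iota T+O(d/m)$ |
| $\iota\ge m/d$ | impossible, even with all $T$ modes |

Keeping all $T$ modes is equivalent to keeping the raw window. The last row therefore applies to every model with a finite receptive field, including nonlinear and attention-based ones.

Both directions have versions for irregular and time-evolving graphs.

**Proposition 1.** *Suppose that, in every snapshot, every set $A$ of at most $n$ nodes satisfies $|b(A)|\ge\iota|A|$. If $mS\le dT\iota$ and $mS|B|\le dn$, then the target falls under case 3 of Theorem 1, wherever the nodes of $B$ are placed.*

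**Proposition 2.** *Let $mS>d$, and measure distances in the union of the snapshots. If $K$ is a positive multiple of $T$ and $|B_K(v)|<(1+1/d)^{K/T-1}$, then the modes of $B_K(v)$ forecast $v$.*

Under a uniform subexponential bound on the growth of balls, Proposition 2 gives a radius that is independent of the number of nodes.

### 4.4 Connection to Related Work

The boundary between cases 2 and 3 of Theorem 1 is a rank computation. It follows the Dulmage–Mendelsohn decomposition [15] and its matroid extensions [16]. The main new point is the boundary between cases 1 and 2, which concerns global uniqueness.

We borrow polynomial perturbations from [6] and the use of Fubini's theorem from [7]. The additional difficulty is that a competing trajectory may differ from the true one on an arbitrary region. It may also revisit true states at other times, so that equations involving the same rule or sensor cease to be independent.

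Theorem 2 shows that a bounded number of modes, as advocated in [1], [4], suffices for exact local forecasting on a vertex-transitive graph precisely when the graph is amenable. Amenability plays an analogous role in the Garden of Eden theorem for cellular automata [22]. The regions used in our proof resemble Virág's isolated cores [23].

## 5 Methodology: Individual Filters Followed by One Graph Filter

Let $G$ be static and of bounded degree, with normalized adjacency matrix $\hat A=I-\hat L$. Color the nodes so that distinct nodes at distance at most $2K$ have different colors. This takes at most $\max_u|B_{2K}(u)|$ colors. Copy the tapered input into one channel group per color, and apply two linear blocks.

1. At node $u$, the temporal filter keeps the $S$ selected modes in the group of $u$'s color and sets the other groups to zero.
2. The graph filter $(I+\hat A)^K$ is applied to every channel.

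**Proposition 3.**

1. *The output of these blocks at $v$ determines the modes of $B_K(v)$. A node-wise readout therefore attains the positive results of Section 4.3 on static graphs.*
2. *On $\mathbb Z^2$, consider a linear SPTGNN whose temporal filters and channel maps are shared by all nodes. Its output at $v$ does not forecast $v$, for any depth, width, filter degree or window length.*

The second statement gives a forecasting reason for the individual filters recommended in [1].

## 6 Evaluation on Examples

The examples below follow from the proofs. We report no experiments.

**A single node.** With $T$ raw readings, the whole window has surplus $mT-d$. The three cases of Theorem 1 are $mT>d$, $mT=d$ and $mT<d$. This matches the delay count in [7].

**The 3-regular tree.** Here $\iota=1/2$. For $(d,m)=(2,1)$, no finite receptive field is exact.

For $(d,m)=(3,2)$, the condition $S>3T/4$ is necessary and $S>3(T+1)/4$ is sufficient. Yet the last four raw time steps also suffice. Indeed, $A\times\{T-4,\dots,T-1\}$ then has surplus $5|A|-9|b(A)|$, which is positive for large balls, and the proof of Theorem 2 applies. The choice of orthogonal projector can thus change the number of features per node from $O(1)$ to $\Theta(T)$.

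**Random regular graphs.** Fix $\Delta\ge3$ and $\iota<(\Delta-2)/(\Delta-1)$. With high probability, a random $\Delta$-regular graph on $N$ nodes satisfies the expansion hypothesis of Proposition 1 with $n=cN$, for some $c>0$ [24, Theorem 4.16]. If $mS\le dT\iota$, forecasting one node needs more than $cdN$ features. By Proposition 2, a bounded number suffices on grids of any size once $mS>d$.

## 7 Conclusion

For generic nonlinear network dynamics, one cut problem decides whether linear spectral-temporal features determine the future. Its solution shows that the expansion of the spatial graph sets the limit of Fourier compression in time.

The results concern the existence of exact decoders, and we do not bound the data needed to learn them. In the negative cases we give no lower bound on the size of the error, and initial data confined to a low-dimensional set may be easier to predict. Networks of exactly identical nodes and graphs learned from the input are not covered.

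## Appendix A: Proofs

### A.1 Proof of Theorem 1, Case 1

Write $h_p=h_u$ for $p=(u,t)$. Let $\theta$ collect the Gaussian coefficients of degree at most $4|\mathcal P|$ of the rules and sensors used in $\mathcal P$. Conditionally on the other coefficients and on $\gamma$, the vector $\theta$ has a density. By Hermite interpolation, $\theta$ can prescribe the values and first derivatives of each rule and sensor at any $2|\mathcal P|$ distinct arguments.

**Lemma 1.** *Let $\Psi(\theta,\zeta)\in\mathbb R^c$ be $C^1$, with $\zeta$ in an open subset of $\mathbb R^b$, and suppose that $\partial_\theta\Psi$ is everywhere surjective. If $c>b$, then for almost every $\theta$ the equation $\Psi(\theta,\zeta)=0$ has no solution.*

*Proof.* The zero set is a manifold of dimension $\dim\theta+b-c<\dim\theta$. Its projection to $\theta$ is therefore null. ∎

Fix the initial data, and call the resulting trajectory $x$ the true one.

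**Step 1: almost surely, no node repeats a true state.** Suppose the earliest repetition is $x_{(u,\tau)}=x_{(u,t)}$ with $t<\tau$. Let $\zeta$ list the non-source states before time $\tau$. It lies in the open set where no node repeats a state.

These unknowns satisfy their own update equations. They also satisfy the $d_u$ equations saying that the update at $(u,\tau)$ returns $x_{(u,t)}$. Each rule is evaluated at distinct inputs, because an input contains the node's own previous state. Lemma 1 excludes each of the finitely many choices of $(u,t,\tau)$.

**Step 2: a competitor gives an overdetermined system.** Put $R=R_-$. Suppose that a trajectory $x'$ has the same features as $x$, and that
$$U=\{p\in R:x'_p\ne x_p\}$$
is nonempty. Let $Q=R^\circ\setminus(R\setminus U)^\circ$. Let $\Lambda$ be the space of restrictions to $U$ of vectors in $L(R)$, so that $\dim\Lambda=\nu(R)-\nu(R\setminus U)$.

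Since $R$ is the smallest maximizer, $s(R)>s(R\setminus U)$. By (3), this says

$$d(Q)+m\dim\Lambda>d(U).\tag{5}$$

Every $q\in Q$ has a parent in $U$. For $q\notin U$, this follows from the definition of $Q$. For $q\in U$, the trajectories must differ at some parent, and all parents of $q$ lie in $R$.

Equality of the features gives

$$\sum_{p\in U}\lambda_p\gamma_p\big(h_p(x'_p)-h_p(x_p)\big)=0\qquad(\lambda\in\Lambda).\tag{6}$$

Label each state by its node and each input by its rule, so that objects with different labels count as different. The *pattern* of $x'$ consists of $U$ and of all equalities among the true states and the states $x'_p$, $p\in U$. There are finitely many patterns, so it suffices to exclude each one almost surely.

**Step 3: coincidences remove at least as many unknowns as update equations.** Call a state $x'_p$, $p\in U$, *new* if it is not a true state. Call an input $x'_{\mathrm{pa}(q)}$, $q\in Q$, *new* if it is not a true input. At node $u$, let $n_u$ and $j_u$ be the numbers of distinct new states and distinct new inputs. Both are determined by the pattern. With $U_u,Q_u$ denoting the points of $U,Q$ at $u$, we claim

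$$|Q_u|-j_u\le|U_u|-n_u.\tag{7}$$

Group the points $(u,t+1)\in Q_u$ by the value $a=x'_{(u,t)}$. Different groups have different inputs. Let $k_a$ be the number of $p\in U_u$ with $x'_p=a$. Define the *loss* of a group to be its size minus its number of distinct new inputs.

- Suppose $a$ is new. The group has at most $k_a$ members, and all their inputs are new. Its loss is at most $k_a-1$. This also holds if the group is empty.
- Suppose $a=x_{(u,\tau)}$ is a true state. At most $k_a$ members have $(u,t)\in U$. By Step 1, the only other possible member is $q=(u,\tau+1)$. Its input differs from the true input at $q$, since $q$ has a parent in $U$. It differs from all other true inputs in the node's own state. So this input is new, and the loss is at most $k_a$.

Summing over $a$ proves (7).

**Step 4: the sensor equations are independent.** Form a directed graph on the labeled states, with an edge $x_p\to x'_p$ for each $p\in U$. It has no loops, and by Step 1 every out-degree is at most one. The left side of (6) is the integral of the sensors against
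$$\mu_\lambda=\sum_{p\in U}\lambda_p\gamma_p(\delta_{x'_p}-\delta_{x_p}).$$
This signed measure vanishes exactly when $(\lambda_p\gamma_p)$ is a circulation. In a graph with out-degrees at most one, a circulation is supported on the directed cycles and is constant along each of them.

Suppose first that some nonzero $\lambda\in\Lambda$ is supported on cycle edges. Fix one such $\lambda$, depending only on the pattern. A cycle has at least two edges, and they belong to one node at different times. So almost surely $(\lambda_p\gamma_p)$ is not constant along a cycle that meets the support of $\lambda$. Then $\mu_\lambda$ is nonzero, and it is supported on true states. Given the rules and $\gamma$, equation (6) is a nontrivial affine condition on the sensor coefficients. Such a pattern has probability zero.

For every other pattern, $\lambda\mapsto\mu_\lambda$ is injective on $\Lambda$. By interpolation, a basis of $\Lambda$ then gives $m\dim\Lambda$ equations (6) with independent derivatives in $\theta$.

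**Step 5: conclusion.** Let $\zeta$ list the true non-source states and the distinct new states. It ranges over the open set where all labeled states are distinct. Impose the true update equations, one update equation for each distinct new input, and the equations of Step 4.

The derivative in $\theta$ is surjective, because the inputs are distinct and rules and sensors have separate coefficients. By (7) and (5), the number of scalar equations exceeds the number of unknowns by
$$\sum_ud_u(j_u-n_u)+m\dim\Lambda\ \ge\ d(Q)-d(U)+m\dim\Lambda\ >\ 0 .$$
Lemma 1 excludes the pattern.

Thus, almost surely, every trajectory with the same features agrees with $x$ on $R_-$. A disagreement at $o$ can be traced back to a source along a path of disagreements. Hence there is none at any $o\in\bar R$.

It remains to construct the decoder. Consider the pairs (system, initial data) that admit a competitor with initial data of norm at most $k$ and $\|x'_o-x_o\|\ge1/k$. They form a closed set under locally uniform convergence, so Fubini's theorem applies. Almost surely, uniqueness at $o$ holds on an increasing union of compact sets $\mathcal C_i$ of full measure. The map $Z\mapsto x_o$ is well defined on $\bigcup_iZ(\mathcal C_i)$ and continuous on each compact set $Z(\mathcal C_i)$. Extending it by zero gives a Borel decoder for $x_o$. Composing with $h_o$ gives one for $y_o$. ∎

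### A.2 Proof of Theorem 1, Cases 2 and 3

Fix a taper with nonzero entries. For matrices $J_{qp},C_p$ and a set $Y\subseteq\mathcal P$, let $\mathcal K(Y)$ be the space of families $(\xi_p)$ that vanish on $Y$ and satisfy

$$\xi_q=\sum_{p\in\mathrm{pa}(q)}J_{qp}\xi_p\quad(q\in\mathcal P^\circ),\qquad\sum_pw_p\otimes C_p\xi_p=0.\tag{8}$$

This is the linearization of (1) and (2) when the $J_{qp}$ are the derivatives of the rules and $C_p=\gamma_pDh_p(x_p)$.

**Lemma 2.** *The minimum of $\dim\mathcal K(Y)$ over $(J,C)$ is $\max_{R\supseteq Y}s(R)-s(\mathcal P)$. It is attained outside the zero set of a nonzero polynomial.*

*Proof.* We use the defect form of Rado's theorem [19]. If one vector is chosen from each of the subspaces $H_1,\dots,H_k$, the smallest possible nullity of the resulting matrix is
$$\max_{I\subseteq\{1,\dots,k\}}\Big(|I|-\dim\sum_{i\in I}H_i\Big).$$

First replace the term $\xi_q$ on the left of (8) by $E_q\xi_q$, with $E_q$ an arbitrary square matrix. Each column belonging to a point $p\notin Y$ is then an arbitrary vector in a subspace $H_p$. This subspace is the direct sum of $w_p\otimes\mathbb R^m$ and the coordinate spaces of the update equations that involve $p$. For $D=\mathcal P\setminus R$,

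$$\dim\sum_{p\in D}H_p=d(\mathcal P^\circ)-d(R^\circ)+m\big(\nu(\mathcal P)-\nu(R)\big)=d(D)-\big(s(R)-s(\mathcal P)\big).\tag{9}$$

In Rado's maximum, we may take either all or none of the columns of each point. This gives the stated value.

The minimum nullity is attained wherever a certain nonzero minor does not vanish. We may therefore take all $E_q$ invertible. Multiplying the $q$th equation by $E_q^{-1}$ shows that the minimum is also attained with $E_q=I$, and hence outside the zero set of a nonzero minor in $(J,C)$. ∎

**Generic ranks.** Let $\Pi(J,C)$ be a nonzero polynomial such that, wherever $\Pi\ne0$, the spaces $\mathcal K(\emptyset)$, $\mathcal K(\{o\})$, $\mathcal K(\bar R)$ and $\mathcal K(\emptyset)\cap\{C_o\xi_o=0\}$ all have minimum dimension.

For fixed initial data, the value of $\Pi$ along the trajectory is analytic in $\theta$. It is not identically zero, since interpolation can prescribe a trajectory without repetitions together with all its derivatives. By Fubini's theorem, almost surely $\Pi\ne0$ on an open set $\mathcal O$ of initial data of full measure. On $\mathcal O$, the differential $DZ$ has constant rank, and its kernel is identified with $\mathcal K(\emptyset)$.

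**Case 3.** If $o\notin R_+$, no maximizer contains $o$. By Lemma 2, some $\xi\in\mathcal K(\emptyset)$ has $\xi_o\ne0$. If $w_o=0$, then $C_o$ does not occur in (8), so by the choice of $\Pi$ some such $\xi$ also has $C_o\xi_o\neq0$.

Near any point of $\mathcal O$, some scalar coordinate of the target therefore has a differential outside the row space of $DZ$. The constant rank theorem gives local coordinates in which $Z$ depends only on the first $k$ coordinates and this scalar is coordinate $k+1$. For any Borel $f$, the set where $f(Z)$ equals the target meets each line in direction $k+1$ at most once. It is null by Fubini's theorem. Countably many such charts cover $\mathcal O$.

**Case 2: countably many candidates.** If $o\in R_+$, Lemma 2 gives $\mathcal K(\{o\})=\mathcal K(\emptyset)$ on $\mathcal O$. By the constant rank theorem, $x_o$ is locally a function of $Z$. A countable cover of $\mathcal O$ gives the maps $f_i$.

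**Case 2: no exact decoder.** Put $R=\bar R$ and $D=\mathcal P\setminus R$, so that $o\in D$. By the definition of $\bar R$, each non-source point of $D$ has a parent in $D$. Hence every $q\in\mathcal P^\circ\setminus R^\circ$ has a parent in $D$.

Choose arrays $x,x'$ that agree on $R$ and have no other coincidences at any node. Their inputs at $q$ agree exactly when $q\in R^\circ$, and then their states at $q$ agree too. We can therefore choose polynomial rules and sensors with the following properties:

- Both $x$ and $x'$ are trajectories.
- Their readings agree at every point that is read, and their targets differ.
- Along both, the derivatives are the same matrices $(J,C)$, with $\Pi(J,C)\ne0$.

For an array $z$ on $D$, let $\Gamma(x_R,z)$ consist of the residuals of the update equations at $\mathcal P^\circ\setminus R^\circ$, together with $\sum_{p\in D}\gamma_pw_p\otimes h_p(z_p)$. It takes values in $\sum_{p\in D}H_p$. Given a trajectory $x$, the array $(x_R,z)$ is a trajectory with the same features exactly when
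$$\Gamma(x_R,z)=\Gamma(x_R,x_D).$$

At both $z=x_D$ and $z=x'_D$, the kernel of $\partial_z\Gamma$ is $\mathcal K(R)$. As $R$ is a maximizer, this kernel has dimension $s(R)-s(\mathcal P)$. By (9), $\partial_z\Gamma$ is surjective at both points.

By the implicit function theorem, every system that is sufficiently $C^1$-close to this one on a large ball has a nearby pair of trajectories of the same kind. They agree on $R$, have equal features and different targets, and $\partial_z\Gamma$ is surjective at both. Such systems have positive probability, since polynomials are $C^1$-dense on balls and the Gaussian coefficients have full support.

For such a system, let $\mathcal M$ be the set of nearby pairs of trajectories that agree on $R$ and have equal features. Surjectivity at $x'$ shows that $\mathcal M$ is a manifold and that its projection to the initial data of $x$ is a submersion. By symmetry, so is its projection to the initial data of $x'$.

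Preimages of null sets under submersions are null. An exact decoder would therefore be correct on both members of some pair in $\mathcal M$. This is impossible, because their features agree and their targets differ. ∎

### A.3 Proof of Proposition 1

Take $\mathcal P$ to end at time $T$. Let $R$ be a maximizer of $s$, and let $R_t$ be its set of nodes at time $t$.

Since $s(R)\ge s(\emptyset)=0$, we have $d|\partial R|\le mS|B|\le dn$. The earliest point of $R$ at any node lies in $\partial R$, so $|R_t|\le n$ for every $t$.

An interior point at time $t+1$ lies at a node of $R_t\setminus b(R_t)$. There are at most $(1-\iota)|R_t|$ such nodes. Hence

$$|\partial R|\ge\iota\sum_{t<T}|R_t|+|R_T|.\tag{10}$$

The orthogonal projection $\Phi^\top\Phi$ is circulant with trace $S$, so its diagonal entries equal $S/T$. Consider the vectors in its range that are supported on a set $I$ of times. The projection onto them is dominated by $\Phi^\top\Phi$ and has zero diagonal outside $I$. Its trace, which is the dimension of this subspace, is thus at most $S|I|/T$. Summing over nodes gives

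$$\nu(R)\le\frac ST\sum_{t<T}|R_t|.\tag{11}$$

From (10), (11) and $mS\le dT\iota$, we get $0\le s(R)\le-d|R_T|$. So $R_T$ is empty for every maximizer, and $(v,T)\notin R_+$. ∎

### A.4 Proof of Theorem 2

**Necessity.** If $mS\le dT\iota$, apply Proposition 1 with $n$ sufficiently large.

Suppose instead that $mS\le d$. Each node that meets a region $R$ contributes at most $mS$ to $m\nu(R)$ and at least $d$ to $d(\partial R)$. Thus $s\le0$, so $R_-$ and $\bar R$ are empty. Theorem 1 applies.

**Sufficiency.** Choose a finite set $A$ with $mS|A|>d|A|+d(T-1)|b(A)|$. Put $K=T+\operatorname{diam}A$, where the diameter is measured in $G$, and read the modes of $B_K(v)$. After applying an automorphism, we may assume that $v\in A$.

The cylinder $A\times\{0,\dots,T-1\}$ has positive surplus. Let $R^*$ be the smallest maximizer of $s$ among its subsets. Then $R^*$ is nonempty and has strictly larger surplus than each of its proper subsets.

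Any region $R'$ with this last property lies in $R_-$. Otherwise, (4) would give
$$s(R_-\cup R')\ge s(R_-)+s(R')-s(R'\cap R_-)>s(R_-).$$

Pick $(u_0,\tau)\in R^*$. For each $u\in B_T(v)$, choose an automorphism taking $u_0$ to $u$. It maps $A$ into $B_K(v)$, so it preserves the surplus of every subset of $R^*$. The image of $R^*$ therefore lies in $R_-$, and in particular $(u,\tau)\in R_-$.

Every path from a source to $(v,T)$ meets $B_T(v)\times\{\tau\}$. Hence $(v,T)\in\bar R$. ∎

### A.5 Proof of Proposition 2

Suppose that $(v,T)\notin\bar R$. Let $a_k$ count the nodes $u\in B_k(v)$ with $(u,0)\notin\bar R$. Some path from a source to $(v,T)$ avoids $R_-$, so $a_T\ge1$.

For $k\le K$, add to $\bar R$ the cone
$$\{(u,t):0\le t\le T,\ \operatorname{dist}(u,v)\le k+T-t\},$$
which is closed under taking parents. This creates $a_{k+T}$ entrance points at time $0$ and none later. It also removes every positive-time entrance point inside the cone.

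Consider one of the $a_k$ counted nodes $u$. All its points up to time $T$ lie in the cone.

- If $\bar R$ contains no point of $u$ in the window, then $m\nu$ increases by $mS\ge d+1$ at $u$.
- Otherwise, the first such point is a positive-time entrance point, and removing it gains $d$. Also, $m\nu$ increases by at least $m$ at $u$, because the column of $\Phi$ at time $0$ is nonzero.

The surplus therefore increases by at least $(d+1)a_k-da_{k+T}$. Since $\bar R$ is a maximizer, $a_{k+T}\ge(1+1/d)a_k$. Iterating gives
$$|B_K(v)|\ge a_K\ge(1+1/d)^{K/T-1},$$
contrary to the hypothesis. ∎

### A.6 Proof of Proposition 3

**Part 1.** The $(v,u)$ entry of $(I+\hat A)^K$ is positive for $u\in B_K(v)$ and zero otherwise. The nodes of this ball have distinct colors. So the modes of each such node appear at $v$ in their own channel group, multiplied by a known positive number.

**Part 2.** Take $v=(0,0)$. For some finite $K$, the output at $v$ is a linear function of the features
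$$\sum_u(\hat A^j)_{vu}\,y_{(u,t)},\qquad 0\le j\le K,\quad 0\le t<T.$$
Let $W$ be the encoder with these rows, and put $\Omega=\{((j,0),t):0\le j\le K,\ 0\le t<T\}$.

The entry $(\hat A^j)_{v,(i,0)}$ is zero for $i>j$ and positive for $i=j$. The columns of $W$ indexed by $\Omega$ therefore form an invertible matrix. A vector in the row space is determined by its entries on $\Omega$, so $\nu(R)\le|R\cap\Omega|$ for every region $R$.

To the point $((j,0),t)$, assign the path that is at node $(j,t-\tau)$ at each time $\tau\le t$. To the target, assign the path that is at node $(0,\tau-T)$ at each time $\tau\le T$. These paths are pairwise disjoint, and each one that ends in $R$ meets $\partial R$.

If $R$ contains the target, it follows that
$$s(R)\le m|R\cap\Omega|-d\big(|R\cap\Omega|+1\big)<0.$$
The target thus lies outside $R_+$, and case 3 of Theorem 1 applies. ∎
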